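\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}

\title{Projection-Cost Preservation Beyond Row Sampling:\\
A Tight Trade-off Between Size and Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Row selection preserves all rank-$k$ projection costs up to
relative error $\ve$ using $O(k/\ve^2)$ rows, whereas a dense sketching matrix
needs only $\Theta(k/\ve)$ rows. We determine what is possible in between: for a
sketching matrix with $s$ rows,
$\Theta\big(k/\ve^2+k^2/(\ve^2\ln(s\ve/k))\big)$ non-zero entries are necessary
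and sufficient in the worst case. The lower bound allows the sketching matrix
to depend arbitrarily on the data. The same trade-off holds for approximate
matrix multiplication in the spectral norm.
\end{abstract}

{\small
\emph{Keywords:} Projection-cost preservation, Sparse sketching matrices,
Approximate matrix multiplication, Lower bounds

\emph{Mathematics Subject Classification:} 15A23, 15A45, 65F55, 68Q17, 68W25
}

\section{Introduction}

Principal component analysis and $k$-means clustering both minimize
$\|A-AP\|_F^2$ over some family of rank-$k$ orthogonal projections $P$. A
matrix with few rows that reproduces this cost for every $P$ can stand in for
$A$ in all such problems. We write $I-P=XX^T$ and follow the formulation of
Chowdhury, Yang, and Drineas~\cite{CYD}.

\begin{definition}\label{def:pcp}
Let $A\in\R^{n\times d}$, $W\in\R^{s\times n}$, and $1\le k<d$. We call $WA$ a
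rank-$k$ \emph{projection-cost preserving sketch} with error $\ve$ if
\begin{equation}\label{eq:pcp}
\big|\,\|WAX\|_F^2-\|AX\|_F^2\,\big|\le\ve\,\|AX\|_F^2
\end{equation}
whenever $X\in\R^{d\times(d-k)}$ has orthonormal columns. We say that an
\emph{offset} is allowed if a real number independent of $X$ may be added to
$\|WAX\|_F^2$.
\end{definition}

The structural theorem of~\cite{CYD} reduces eqn.~\eqref{eq:pcp} to four
approximate matrix products, which are then obtained by sampling
$O(k\ln k/\ve^2)$ rows. Deterministic row selection removes the
logarithm~\cite{CEMMP}. In both cases $W$ has one non-zero entry per row, so
the sketch is cheap to form and easy to interpret. The Singular Value
Decomposition (SVD) gives a much smaller sketch, with $\lceil k/\ve\rceil$ rows
and an offset~\cite{CEMMP}, but its sketching matrix is dense.

Could one improve on sampling by letting each row of the sketch combine a few
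well-chosen rows of $A$? The next definition makes the question precise.

\begin{definition}\label{def:z}
Let $z(s,k,\ve)$ be the least integer $z$ with the following property: every
matrix $A$ with more than $k$ columns has a rank-$k$ projection-cost preserving
sketch $WA$ with error $\ve$ in which $W$ has at most $s$ rows and at most $z$
non-zero entries. If there is no such integer, let $z(s,k,\ve)=\infty$.
\end{definition}

Our main result (Theorem~\ref{thm:main}) determines this function up to absolute
constants, and the answer to the question is negative. Even with
$k/\ln(1/\ve)$ non-zero entries per row, $\Omega(k/\ve^2)$ rows are necessary
in the worst case. On the other hand, $O(k^2/\ve^2)$ non-zero entries in total
suffice to reach the optimal size $O(k/\ve)$. Section~\ref{sec:main} proves the
lower bounds, and Section~\ref{sec:upper} constructs sketching matrices that
attain them.

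\subsection{Related Work}

Projection-cost preservation originates in~\cite{FSS,CEMMP}. Ridge leverage
score sampling was analyzed in~\cite{CMM}, and~\cite{CYD,MM} give unified
treatments. Selecting $O(k/\ve^2)$ rows and then applying the SVD gives a
sketching matrix with $O(k/\ve)$ rows and $O(k^2/\ve^3)$ non-zero entries. This
is the best previous bound that we know for sketches of optimal size. For
sketches made of rescaled input rows, Wang, Woodruff, Xie, and Zhou~\cite{WWXZ}
note that a lower bound of $\Omega(k/\ve^2)$ follows from~\cite{BSS} when
$\ve=\Omega(k^{-1/2})$. We know of no earlier trade-off between the number of
rows and the sparsity of a general data-dependent $W$ for this problem.

Nelson and Nguyen~\cite{NN13,NN14} proved sparsity lower bounds for
Johnson--Lindenstrauss maps, restricted isometries, and oblivious subspace
embeddings. Those bounds do not cover a sketching matrix tailored to a known
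$A$. Magdon-Ismail and Boutsidis~\cite{MB} gave tight sparsity bounds for
data-dependent linear encoders, which have to retain only one good rank-$k$
approximation.

Our hard instance is a randomly oriented version of the matrices used in lower
bounds for column subset selection~\cite{DV,BDM}. Our construction relies on the
row selection theorem of Cohen, Nelson, and Woodruff~\cite{CNW}. It saves a
logarithmic factor by grouping rows according to short patterns, an idea
familiar from the ``Four Russians'' and Mailman algorithms~\cite{LZ}.

\section{Notation}\label{sec:notation}

We write $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral,
Frobenius, and nuclear norms, and $\nnz(\cdot)$ for the number of non-zero
entries. Given a thin SVD of $A$ with singular values
$\sigma_1\ge\dots\ge\sigma_r>0$, we let $A_m$ be its truncation to the first $m$
terms and put $A_{m,\perp}=A-A_m$. Singular values beyond the rank are zero. All
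projections are orthogonal, and all constants in asymptotic notation are
absolute.

We use three standard facts. First, $|\tr(MN)|\le\|M\|_2\|N\|_*$. Second, a
Euclidean ball of radius $R$ in $\R^z$ has a $\delta$-net with at most
$(1+2R/\delta)^z$ points. Third, if $\Omega\in\R^{n\times m}$ has independent
standard Gaussian entries and $m\le n$, then for $u>0$~\cite[Theorem~II.13]{DS},
\begin{equation}\label{eq:ds}
\Pr\big[\sigma_m(\Omega)\le\sqrt n-\sqrt m-u\big]\le e^{-u^2/2}.
\end{equation}

\section{Our Main Result}\label{sec:main}

We treat a matrix multiplication problem alongside Definition~\ref{def:pcp}.
Given a matrix $B$ with $\|B\|_2\le1$ and $\|B\|_F^2\le2k$, it asks for a matrix
$W$ such that
\begin{equation}\label{eq:amm}
\|B^TW^TWB-B^TB\|_2\le\ve .
\end{equation}
The first structural condition of~\cite{CYD} has this form in both of the
applications given there.

\begin{theorem}\label{thm:main}
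There are absolute constants $c_1,c_2,\ve_0>0$ such that, for all integers
$k,s\ge1$ and all $0<\ve\le\ve_0$, the following hold.
\begin{enumerate}
\item[(a)] If $s\le c_1k/\ve$, then $z(s,k,\ve)=\infty$.
\item[(b)] If $c_2k/\ve\le s\le c_1k/\ve^2$, then
\[
z(s,k,\ve)=\Theta\left(\frac{k}{\ve^2}+\frac{k^2}{\ve^2\,\ln(s\ve/k)}\right).
\]
\item[(c)] If $s\ge c_2k/\ve^2$, then $z(s,k,\ve)=\Theta(k/\ve^2)$.
\end{enumerate}
All three statements remain true if an offset is allowed. They also remain true
if Definition~\ref{def:z} is applied to the problem of eqn.~\eqref{eq:amm}.
\end{theorem}

We make five comments before the proof. First, our contribution is part~(b).
Part~(a) is elementary and the upper bound in part~(c) is known~\cite{CEMMP,CNW};
we prove all three parts for completeness. Second, the trade-off is abrupt.
Reducing $s$ by a constant factor, from $c_2k/\ve^2$ to $c_1k/\ve^2$, multiplies
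the required number of non-zero entries by $\Theta(1+k/\ln(1/\ve))$. Reducing
$s$ by a further factor of order $1/\ve$ multiplies it by only $O(\ln(1/\ve))$.
Third, the lower bound at $s=\lfloor c_1k/\ve^2\rfloor$ shows that sketching
matrices with $\ell$ non-zero entries per row, even on average, need
\[
\Omega\left(\frac{k}{\ve^2}\,\min\Big\{1,\frac{k}{\ell\,\ln(1/\ve)}\Big\}\right)
\]
rows in the worst case. Fourth, at $s=\lceil c_2k/\ve\rceil$ the answer is
$\Theta(k^2/\ve^2)$. This improves on row selection followed by the SVD by a
factor of $1/\ve$, and it needs no offset. Fifth, the theorem concerns
existence. We do not claim an efficient construction, we have not optimized the
constants, and we do not resolve the two constant-factor windows between the
three ranges.

\begin{proof}[Proof of the lower bounds]
Assume $\ve\le1/8$. Let $m$ and $n$ be integers with
\begin{equation}\label{eq:mn}
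k\le m\le n\qquad\text{and}\qquad nm\le\frac{k^2}{64\,\ve^2},
\end{equation}
and let $U\in\R^{n\times m}$ have orthonormal columns. All our instances have the
form
\[
A=\big[\,\alpha U\quad I_n\,\big],\qquad \alpha=\sqrt{n/m},
\]
so that $\|A\|_F^2=2n$. Put $G=W^TW$ and $E=A^T(G-I)A$. We call $W$
\emph{admissible} if
\begin{equation}\label{eq:adm}
\tr\big((P-P')E\big)\le4\ve n\qquad\text{for all rank-$k$ projections }P,P'.
\end{equation}
If $WA$ preserves projection costs with offset $c$, then
$|\tr E-\tr(PE)+c|\le2\ve n$ for every rank-$k$ projection $P$, so $W$ is
admissible. The matrix $B=\sqrt{k/(2n)}\,A$ has
$\|B\|_2^2=\frac{k}{2m}+\frac{k}{2n}\le1$ and $\|B\|_F^2=k$. If $W$ satisfies
eqn.~\eqref{eq:amm} for this $B$, then $\|E\|_2\le2\ve n/k$, and again $W$ is
admissible. It therefore suffices to prove the lower bounds for admissible $W$.

\paragraph{Locating the row space of $W$.}
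The lower left block of $E$ is $\alpha(G-I)U$. Let $x_i\in\R^m$ and
$y_i\in\R^n$, for $i\le k$, be the top right and left singular vectors of
$(G-I)U$. Let $P$ and $P'$ project onto the spans of the vectors
$(x_i,y_i)/\sqrt2$ and $(x_i,-y_i)/\sqrt2$, respectively. Then
eqn.~\eqref{eq:adm} reads
\[
2\alpha\sum_{i\le k}\sigma_i\big((G-I)U\big)\le4\ve n .
\]
There are $m$ singular values in all, so eqn.~\eqref{eq:mn} gives
\[
\|(G-I)U\|_*\le\frac mk\cdot2\ve\sqrt{nm}\le\frac m4 .
\]
In particular, $\|WU\|_F^2=m+\tr(U^T(G-I)U)\le5m/4$. For any projection $\Pi$ on
$\R^n$, it follows that
\begin{align*}
\|(I-\Pi)U\|_F^2
&=\tr\big(U^T(I-\Pi)(I-G)U\big)+\tr\big(U^T(I-\Pi)W^TWU\big)\\
&\le\frac m4+\|W(I-\Pi)\|_F\sqrt{\frac{5m}{4}} .
\end{align*}
Since $\|U\|_F^2=m$, every admissible $W$ satisfies
\begin{equation}\label{eq:key}
\|W(I-\Pi)\|_F\le\frac{\sqrt m}{5}\quad\Longrightarrow\quad
\|\Pi U\|_F^2\ge\frac m2 .
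\end{equation}

\paragraph{Bounding the number of rows.}
Take $m=n=\lfloor k/(8\ve)\rfloor$ and $U=I_n$, and let $\Pi$ project onto the
row space of $W$. Eqn.~\eqref{eq:key} gives $s\ge n/2\ge k/(32\ve)$, which proves
part~(a).

\paragraph{Bounding the number of non-zero columns.}
Take $m=k$ and $n=k\lfloor1/(64\ve^2)\rfloor$, and let $U$ be a stack of $n/k$
copies of $\sqrt{k/n}\,I_k$. Let $\Pi$ be the coordinate projection onto the
indices of the non-zero columns of $W$. Each row of $U$ has squared norm $k/n$,
so eqn.~\eqref{eq:key} shows that there are at least $n/2$ such columns. Hence,
for every $s$,
\begin{equation}\label{eq:lb1}
\nnz(W)\ge\frac{k}{256\,\ve^2}.
\end{equation}

\paragraph{Bounding the norm of $W$.}
From now on let $2k/\ve\le s\le k/(1600\,\ve^2)$, and pad $W$ with zero rows so
that it has exactly $s$ rows. Set
\[
\omega=\frac{s\ve}{k}\ge2,\qquad n=25s,\qquad
m=\Big\lfloor\frac{k^2}{1600\,\ve^2s}\Big\rfloor
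 =\Big\lfloor\frac{s}{1600\,\omega^2}\Big\rfloor .
\]
Then $k\le m\le s$ and eqn.~\eqref{eq:mn} holds. Using also
$k/\ve\ge1600\,\omega$, we have
\begin{equation}\label{eq:par}
\frac sm\le3200\,\omega^2,\qquad
nm\ge\frac{k^2}{128\,\ve^2}\ge2\cdot10^4\,\omega^2 .
\end{equation}
The lower right block of $E$ is $G-I$. Within the last $n$ coordinates, let $P$
project onto the top $k$ eigenvectors of $G$, and let $P'$ project onto a
$k$-dimensional subspace of the kernel of $G$. The latter exists because
$n-s\ge k$. By eqn.~\eqref{eq:adm}, the top $k$ eigenvalues of $G$ sum to at most
$4\ve n$. Since $G$ has rank at most $s$, we get, whatever $U$ is,
\begin{equation}\label{eq:normW}
\|W\|_F^2=\tr G\le\frac sk\cdot4\ve n=4\omega n .
\end{equation}

\paragraph{Covering the sparse matrices.}
Let $z=\lfloor nm/(10^4\ln\omega)\rfloor$, which is positive by
eqn.~\eqref{eq:par}, and let $y=nm/z\ge10^4\ln\omega$. For each set of $z$
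positions in an $s\times n$ array, consider the matrices supported on these
positions with Frobenius norm at most $2\sqrt{\omega n}$, and take a
$(\sqrt m/5)$-net of them. Let $\mathcal N$ be the union of these nets. By
eqn.~\eqref{eq:par} and $\omega\ge2$,
\[
|\mathcal N|\le\Big(\frac{esn}{z}\Big)^z
\Big(1+20\sqrt{\frac{\omega n}{m}}\Big)^z
\le\big(8700\,\omega^2y\cdot5700\,\omega^{3/2}\big)^z\le(\omega^{30}y)^z .
\]
As $y\ge10^4\ln\omega>6900$, this gives
\begin{equation}\label{eq:net}
\ln|\mathcal N|\le nm\cdot\frac{30\ln\omega+\ln y}{y}\le\frac{nm}{128}.
\end{equation}
Note that $\mathcal N$ does not depend on $U$.

\paragraph{Choosing $U$.}
Let $\Omega\in\R^{n\times m}$ be a standard Gaussian matrix. For a fixed
projection $\Pi$ of rank at most $s$, the variable $\|\Pi\Omega\|_F^2$ is
chi-squared with at most $sm$ degrees of freedom. Markov's inequality, applied
to $\exp(\|\Pi\Omega\|_F^2/4)$, yields
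\[
\Pr\big[\|\Pi\Omega\|_F^2\ge nm/8\big]\le2^{sm/2}e^{-nm/32}\le e^{-nm/64}.
\]
By eqn.~\eqref{eq:net}, with probability at least $1-e^{-nm/128}$ we have
$\|\Pi\Omega\|_F^2<nm/8$ for the row-space projection $\Pi$ of every matrix in
$\mathcal N$. Since $\sqrt m\le\sqrt n/5$, eqn.~\eqref{eq:ds} with
$u=0.3\sqrt n$ gives $\sigma_m(\Omega)\ge\sqrt n/2$ with probability at least
$1-e^{-s}$. The two failure probabilities sum to less than one. Fix an outcome in
which both events hold, and set $U=\Omega(\Omega^T\Omega)^{-1/2}$. Then all these
projections satisfy
\begin{equation}\label{eq:far}
\|\Pi U\|_F^2\le\frac4n\,\|\Pi\Omega\|_F^2<\frac m2 .
\end{equation}

\paragraph{Final bound.}
Suppose that $W$ is admissible for this $U$ and that $\nnz(W)\le z$. By
eqn.~\eqref{eq:normW}, some $W'\in\mathcal N$ has $\|W-W'\|_F\le\sqrt m/5$. If
$\Pi$ projects onto the row space of $W'$, then $W(I-\Pi)=(W-W')(I-\Pi)$, and so
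eqns.~\eqref{eq:key} and~\eqref{eq:far} contradict each other. Therefore
\[
\nnz(W)>\frac{nm}{10^4\ln\omega}\ge
\frac{k^2}{2\cdot10^6\,\ve^2\,\ln(s\ve/k)} .
\]
Together with eqn.~\eqref{eq:lb1}, this proves the lower bounds in parts~(b)
and~(c).
\end{proof}

\section{Attaining the Bounds of Theorem~\ref{thm:main}}\label{sec:upper}

We reduce projection-cost preservation to two conditions on $W$. We then meet
them by sketching the leading singular directions in small blocks and treating
the remaining directions separately.

\subsection{Review of Approximate Matrix Multiplication}

\begin{lemma}[{\cite[Section~4]{CNW}, extending~\cite{BSS}}]\label{lem:cnw}
For every matrix $M$, every $\kappa\ge1$, and every $0<\eta<1/2$, there is a
diagonal matrix $S$ with $O(\kappa/\eta^2)$ non-zero entries such that
\[
\|M^TS^2M-M^TM\|_2\le\eta\,\big(\|M\|_2^2+\|M\|_F^2/\kappa\big).
\]
\end{lemma}

In all our applications the quantity in parentheses is at most ten. After
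rescaling $\eta$, we may thus obtain any \emph{accuracy} $\eta\le1$, meaning that
the left-hand side is at most $\eta$. The same bound then holds for each block
of $M^TS^2M-M^TM$.

The next lemma restates the identity behind volume sampling~\cite{DRVW}.

\begin{lemma}\label{lem:circuit}
If $F\in\R^{n\times m}$ has orthonormal columns and $m<n$, then $I-FF^T=C^TC$ for
some matrix $C$ with at most $m+1$ non-zero entries in each row.
\end{lemma}

\begin{proof}
Let $Cx$ list all the minors of order $m+1$ of $[\,x\ \ F\,]$. Each minor is a
linear function of $m+1$ entries of $x$. By the Cauchy--Binet formula,
$\|Cx\|_2^2=\det([\,x\ \ F\,]^T[\,x\ \ F\,])=\|x\|_2^2-\|F^Tx\|_2^2$.
\end{proof}

Now let $A=U\Sigma V^T$ be the thin SVD of a matrix of rank $r\ge1$, and let
$\lambda=\|A_{k,\perp}\|_F^2/k$. Put $T=(\Sigma^2+\lambda I)^{1/2}$ and
$B=U\Sigma T^{-1}$. Let $\Gamma\in\R^{r\times r}$ be diagonal, with
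$\Gamma_{ii}=0$ for $i\le2k$ and $\Gamma_{ii}=T_{ii}/\sqrt\lambda$ for $i>2k$.
(If $\lambda=0$, then $r\le k$, $B=U$, and $\Gamma=0$.) Since
$\sum_{i>k}\sigma_i^2=k\lambda$, we have $\sigma_{2k+1}^2\le\lambda$, and
\begin{equation}\label{eq:setup}
\begin{gathered}
B=UD,\qquad D=\diag\{d_1,\dots,d_r\},\qquad 1\ge d_1\ge\dots\ge d_r>0,\qquad
\sum_id_i^2\le2k,\\
\Gamma_{ii}=0\ \text{ for }i\le2k,\qquad 1\le\Gamma_{ii}^2\le2\ \text{ for }i>2k .
\end{gathered}
\end{equation}
The following criterion is essentially that of~\cite{CMM}; see also Theorem~9
of~\cite{MM}. We include a short proof.

\begin{lemma}\label{lem:struct}
The matrix $WA$ is a rank-$k$ projection-cost preserving sketch with error
$13\eta$ if
\begin{align}
\|B^TW^TWB-B^TB\|_2&\le\eta,\quad\text{and}\label{eq:c1}\\
\big|\,\|WB\Gamma\|_F^2-\|B\Gamma\|_F^2\,\big|&\le\eta k.\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
Fix $X$, and put $\Psi=V^TXX^TV$ and $E=B^T(W^TW-I)B$. Then
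$0\preceq\Psi\preceq I$, $\tr(I-\Psi)\le k$, and
$\chi:=\|AX\|_F^2=\tr(\Sigma^2\Psi)\ge k\lambda$. The difference in
eqn.~\eqref{eq:pcp} equals $\tr(ET\Psi T)$. Write $T=T_1+T_2$ with
$T_2=\sqrt\lambda\,\Gamma$, so that $T_1$ has rank at most $2k$ and
$\|T_2\|_2^2\le2\lambda$. We have
\[
T\Psi T-T_2^2=T_1\Psi T_1+T_1\Psi T_2+T_2\Psi T_1-T_2(I-\Psi)T_2 .
\]
The first term has nuclear norm $\tr(T_1^2\Psi)\le\chi+2k\lambda\le3\chi$. Each of
the next two has nuclear norm at most
$\sqrt{2k}\,\|T_1\Psi\|_F\|T_2\|_2\le\sqrt{12}\,\chi$. The last has nuclear norm
at most $2k\lambda\le2\chi$. These bounds sum to less than $12\chi$. Finally,
$|\tr(ET_2^2)|\le\eta k\lambda\le\eta\chi$ by eqn.~\eqref{eq:c2}.
\end{proof}

The four conditions of~\cite{CYD} could not be used in place of
Lemma~\ref{lem:struct}, because they force $s\ge k/\ve^2$ even when $W$ is dense.
Indeed, suppose they certify error $\ve<1$ for $A=I_n$, so that their accuracy
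parameter is at most $\ve/2$. The first condition forces their splitting index
$m$ to be at most $s$. For $M=A_{m,\perp}^TW^TWA_{m,\perp}$, the third and fourth
conditions give
\[
n-s-\frac{\ve n}{2}\le\tr M\le\sqrt s\,\|M\|_F
\le\sqrt s\,\Big(\sqrt n+\frac{\ve n}{2\sqrt k}\Big).
\]
This fails for $s<k/\ve^2$ once $n$ is large.

\subsection{Sketching One Block of Directions}

A sketch of $b$ directions built from selected rows would ordinarily use each
selected row $b$ times. The next lemma uses each of them only once, apart from a
correction whose size does not depend on the accuracy. The price is that the
sketch has up to $16^b$ rows.

\begin{lemma}\label{lem:block}
Let $b,f\ge1$ be integers, $L=16^b$, and $0<\eta\le1/2$. Let $F\in\R^{n\times g}$
have orthonormal columns, where $b\le g\le2f$, and let $H$ consist of its first
$b$ columns. Let $R$ satisfy $F^TR=0$, $\|R\|_2\le1$, and $\|R\|_F^2\le f$. Then
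there are matrices $Y$ and $Q$ with at most $L$ rows such that $Q^TQ=I_b$,
\[
YF=QH^TF,\qquad\|Q^TYR\|_2\le2\eta,\qquad\|YR\|_F\le3L,
\]
and $\nnz(Y)=O(f/\eta^2+Lf)$.
\end{lemma}

\begin{proof}
Let $\mathcal Q=\{q\in\mathbb Z^b:\|q\|_2\le2\sqrt b\}$. Its elements have
$\ell_1$ norm at most $2b$, so $|\mathcal Q|\le2^b\binom{3b}{b}\le L$. Let $Q_0$
have these elements as its rows. Since $\mathcal Q$ is invariant under signed
permutations of the coordinates, $Q_0^TQ_0=\rho^2I_b$, where $0<\rho^2\le4L$. Set
$Q=Q_0/\rho$.

\paragraph{Rounding the rows of $H$.}
Let $h_j^T$ be the $j$-th row of $H$ and let $\alpha_j=\|h_j\|_2/\sqrt b$, so that
$\sum_j\alpha_j^2=1$. Round each coordinate of $h_j/\alpha_j$ up or down to an
integer, independently and without bias. (If $h_j=0$, take the zero vector.) The
result $q$ lies in $\mathcal Q$; let $\pi_j$ be its distribution. Then
\[
\sum_q\pi_j(q)\,\alpha_jq=h_j,\qquad
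\sum_q\pi_j(q)\,\alpha_j^2qq^T\preceq h_jh_j^T+\frac{\alpha_j^2}{4}I_b .
\]
We define matrices $\Lambda$ and $\Xi$ whose rows are indexed by the pairs
$(j,q)$. Their columns are indexed by $\{1,\dots,n\}$ and by $\mathcal Q$,
respectively, and their entries are zero except for
\[
\Lambda_{(j,q),\,j}=\sqrt{\pi_j(q)},\qquad\text{and}\qquad
\Xi_{(j,q),\,q}=\alpha_j\sqrt{\pi_j(q)}\ \text{ for }q\ne0 .
\]
Row $(j,q)$ of $\widehat H:=\Xi Q_0$ is $\alpha_j\sqrt{\pi_j(q)}\,q^T$. Hence
\[
\Lambda^T\Lambda=I_n,\qquad\widehat H^T\Lambda=H^T,\qquad
\widehat H^T\widehat H\preceq\tfrac54I_b .
\]

\paragraph{Selecting and grouping rows.}
The matrix $M=[\,F\ \ R\,]$ has $\|M\|_2\le1$ and $\|M\|_F^2\le3f$. Apply
Lemma~\ref{lem:cnw} to $[\,\widehat H\ \ \Lambda M\,]$, with $\kappa=f$ and
accuracy $\eta$, to obtain $S$. Put
\[
Y_0=\rho\,\Xi^TS^2\Lambda .
\]
Entry $(q,j)$ of $Y_0$ vanishes unless $S$ selects the pair $(j,q)$. Therefore
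$\nnz(Y_0)=O(f/\eta^2)$. Since $Q^TY_0=\widehat H^TS^2\Lambda$ and $H^TR=0$,
\begin{equation}\label{eq:Y0}
\|Q^TY_0F-H^TF\|_2\le\eta,\qquad\|Q^TY_0R\|_2\le\eta .
\end{equation}
Non-zero integer vectors have norm at least one, so
$\|S\Xi\|_F^2\le\|S\widehat H\|_F^2\le2b$. Also, $\|S\Lambda M\|_2^2\le3/2$. It
follows that
\begin{equation}\label{eq:Y0F}
\|Y_0M\|_F^2\le4L\cdot2b\cdot\tfrac32\le L^2 .
\end{equation}

\paragraph{Correcting the action on $F$.}
Apply Lemma~\ref{lem:cnw} to $M$, with $\kappa=f$ and accuracy $1/2$, to obtain
$S_0$. The matrix $Z=(F^TS_0^2F)^{-1}F^TS_0^2$ has $O(f)$ non-zero columns and
satisfies $ZF=I$ and $\|ZR\|_2\le1$. Define
\[
Y=Y_0-(Y_0F-QH^TF)\,Z .
\]
Then $YF=QH^TF$, and the correction adds $O(Lf)$ non-zero entries.
Eqn.~\eqref{eq:Y0} gives $\|Q^TYR\|_2\le2\eta$, and eqn.~\eqref{eq:Y0F} gives
$\|YR\|_F\le2L+\sqrt b\le3L$.
\end{proof}

\subsection{Constructing the Sketching Matrix}

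\begin{proposition}\label{prop:upper}
Let $U^TU=I$, and let $B$ and the diagonal matrix $\Gamma$ satisfy
eqn.~\eqref{eq:setup}. Let $b\ge1$ be an integer, let $L=16^b$, and assume that
$L^5\le1/(2\ve)$. Then there is a matrix $W$ with
\[
O\Big(\frac{L^5k}{\ve}\Big)\ \text{rows}\qquad\text{and}\qquad
O\Big(\frac{k}{\ve^2}+\frac{k^2}{b\,\ve^2}\Big)\ \text{non-zero entries}
\]
such that $\|B^TW^TWB-B^TB\|_2\le64\,\ve$ and $\|WB\Gamma\|_F=\|B\Gamma\|_F$.
\end{proposition}

\begin{proof}
Write $K=k/\ve$ and $f=\lceil KL^2\rceil$. As $B=UD$, the matrices $B_m$ and
$B_{m,\perp}$ are obtained from $B$ by setting columns to zero.

\paragraph{Splitting the spectrum.}
Let $m_0=\lceil K/L^5\rceil$. Some integer $m$ with $m_0\le m<Lm_0$ satisfies
\[
d_{m+1}^2\le\nu:=\frac{k}{bm},
\]
since otherwise $\sum_id_i^2>(k/b)\ln L>2k$. Fix such an $m$, and note that
\begin{equation}\label{eq:m}
2k\le K/L^5\le m\le2K/L^4 .
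\end{equation}
If $r\le m$, then $r$ linearly independent rows of $B$ can be combined to give
$WB=D$. This sketch is exact, and $W$ has at most $m$ rows and $m^2\le K^2/b$
non-zero entries. So we assume that $r>m$ and put
$t=\|B_{m,\perp}\|_F^2\in(0,2k]$.

\paragraph{Sketching $B_m$.}
Divide $\{1,\dots,m\}$ into consecutive blocks $J_1,\dots,J_p$, all of size $b$
except possibly the last, which may be smaller. Let $H_\beta$ consist of the
columns of $U$ indexed by $J_\beta$, and let $D_\beta=H_\beta^TB$ consist of the
corresponding rows of $D$. Put
\[
\delta_\beta=\|D_\beta\|_2,\qquad
\eta_\beta=\min\Big\{\frac12,\ \frac{\ve}{\delta_\beta}\sqrt{\frac fk}\Big\}.
\]
For $\beta>1$, the value $\delta_\beta^2$ is at most the average of $d_i^2$ over
the preceding block. Hence
\begin{equation}\label{eq:delta}
\sum_\beta\delta_\beta^2\le1+\frac{2k}{b}.
\end{equation}

We process the blocks in order. Each one will produce an error matrix $N_\beta$
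with $r$ columns and at most $L$ rows, and we will make the row spaces of these
matrices mutually orthogonal. At step $\beta$, consider the span of the first
$\min\{r,m+f\}$ columns of $U$ and of the columns of $BN_{\beta'}^T$ for all
$\beta'<\beta$. Its dimension is at most $m+f+mL\le2f$. Let $F$ be an orthonormal
basis of it that begins with $H_\beta$, and let
\[
R_\beta=(I-FF^T)B=(I-FF^T)B_{m+f,\perp}.
\]
The first $m$ columns of $R_\beta$ vanish, $\|R_\beta\|_F^2\le t$, and
$\|R_\beta\|_2^2\le d_{m+f+1}^2\le t/f$. Apply Lemma~\ref{lem:block} with block
size $|J_\beta|$, accuracy $\eta_\beta$, and $R=\sqrt{f/t}\,R_\beta$. Call the
resulting matrices $Y_\beta$ and $Q_\beta$, and set $N_\beta=Y_\beta R_\beta$. Then
\begin{equation}\label{eq:block}
Y_\beta B=Q_\beta D_\beta+N_\beta,\qquad
\delta_\beta\|Q_\beta^TN_\beta\|_2\le2\ve\sqrt{\frac tk}\le3\ve,\qquad
\|N_\beta\|_F^2\le\frac{9t}{K}\le18\ve .
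\end{equation}
Moreover, our choice of $F$ gives, for $\beta'<\beta$,
\begin{equation}\label{eq:orth}
N_\beta N_{\beta'}^T=Y_\beta(I-FF^T)BN_{\beta'}^T=0 .
\end{equation}

Stack the matrices $Y_\beta$ into $Y$ and the matrices $N_\beta$ into $N$. With
$\Phi=\sum_\beta D_\beta^TQ_\beta^TN_\beta$, we have
\[
B^TY^TYB=B_m^TB_m+\Phi+\Phi^T+N^TN .
\]
By eqn.~\eqref{eq:orth}, both $\Phi\Phi^T$ and $NN^T$ are block diagonal, so the
errors of different blocks do not accumulate. Eqn.~\eqref{eq:block} now gives
$\|\Phi\|_2\le3\ve$ and $\|N\|_2^2\le18\ve$. Therefore
\begin{equation}\label{eq:head}
\|B^TY^TYB-B_m^TB_m\|_2\le24\,\ve .
\end{equation}

\paragraph{Sketching $B_{m,\perp}$.}
Apply Lemma~\ref{lem:circuit} to the first $m$ columns of $U$ to obtain $C$. Then
$(CB)^T(CB)=B_{m,\perp}^TB_{m,\perp}$. Put $\tau=\|B_{m,\perp}\Gamma\|_F^2$; we
have $\tau\ge t$ because $m\ge2k$. Following a device of~\cite{CEMMP}, we preserve
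$\tau$ by appending a column. Let $a$ be the unit vector that lists the row norms
of $CB\Gamma/\sqrt\tau$. Apply Lemma~\ref{lem:cnw} to
$[\,CB/\sqrt\nu\ \ a\,]$, with $\kappa=k/\nu=bm$ and accuracy
\[
\eta_0=\frac{\ve}{\nu}=\frac{bm}{K}\le\frac12 ,
\]
to obtain $S$. Let $Y_\perp$ consist of the non-zero rows of $SC$. It has
$O(K^2/(bm))$ rows, each with at most $m+1$ non-zero entries, and for some
$|\zeta|\le\eta_0$,
\begin{equation}\label{eq:tail}
\|B^TY_\perp^TY_\perp B-B_{m,\perp}^TB_{m,\perp}\|_2\le\ve,\qquad
\|Y_\perp B\Gamma\|_F^2=(1+\zeta)\,\tau .
\end{equation}

\paragraph{Satisfying the condition of eqn.~\eqref{eq:c2}.}
Each $D_\beta$ is supported on the first $m$ columns, where $N$ vanishes. Thus
$\|YB\Gamma\|_F^2=\|B_m\Gamma\|_F^2+\theta\tau$, where, by
eqns.~\eqref{eq:m} and~\eqref{eq:block},
\[
\theta:=\frac{\|N\Gamma\|_F^2}{\tau}\le\frac{2\|N\|_F^2}{t}\le\frac{18\,m}{K}<1 .
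\]
We compensate for this excess by rescaling $Y_\perp$. Define
\[
W=\begin{bmatrix}Y\\ \sqrt\gamma\,Y_\perp\end{bmatrix},\qquad
\gamma=\frac{1-\theta}{1+\zeta}.
\]
Then
$\|WB\Gamma\|_F^2=\|B_m\Gamma\|_F^2+\theta\tau+(1-\theta)\tau=\|B\Gamma\|_F^2$.

\paragraph{Satisfying the condition of eqn.~\eqref{eq:c1}.}
We have $0<\gamma\le2$ and $|\gamma-1|\le2(\theta+\eta_0)$. Also,
$\|B_{m,\perp}\|_2^2\le\nu$, $\theta\nu\le18\ve$, and $\eta_0\nu=\ve$. By
eqn.~\eqref{eq:tail},
\[
\|\gamma B^TY_\perp^TY_\perp B-B_{m,\perp}^TB_{m,\perp}\|_2
\le\gamma\ve+|\gamma-1|\,\nu\le40\,\ve .
\]
Since $B^TB=B_m^TB_m+B_{m,\perp}^TB_{m,\perp}$, adding eqn.~\eqref{eq:head} gives
the claimed bound of $64\,\ve$.

\paragraph{Counting rows and non-zero entries.}
By eqn.~\eqref{eq:m}, the number of rows of $W$ is at most
$mL+O(K^2/(bm))=O(L^5K)$. The matrix $Y_\perp$ has $O(K^2/b)$ non-zero entries.
Finally, $f/\eta_\beta^2\le4f+k\delta_\beta^2/\ve^2$. Lemma~\ref{lem:block} and
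eqns.~\eqref{eq:m} and~\eqref{eq:delta} therefore give
\[
\nnz(Y)=O\Big(\frac{k}{\ve^2}\sum_\beta\delta_\beta^2+mLf\Big)
=O\Big(\frac{k}{\ve^2}+\frac{K^2}{b}+\frac{K^2}{L}\Big).
\]
Since $L\ge b$, the proof is complete.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For part~(b), apply Proposition~\ref{prop:upper} with $\ve/832$ in place of
$\ve$. As $13\cdot64=832$, Lemma~\ref{lem:struct} gives a projection-cost
preserving sketch with error $\ve$. It has at most $c_3\,2^{20b}k/\ve$ rows, for
an absolute constant $c_3\ge1$. With $\omega=s\ve/k$, choose
\[
b=\Big\lfloor\frac1{20}\log_2\frac{\omega}{c_3}\Big\rfloor .
\]
If $c_2\ge2^{20}c_3^2$, then $b\ge1$ and $b=\Theta(\ln\omega)$. If $c_1\le1$, then
$L^5\le\omega\le1/\ve$, so the hypothesis of the proposition holds. The matrix
$W$ has at most $s$ rows and the stated number of non-zero entries.

For part~(c), let $a$ list the row norms of $B\Gamma/\sqrt{4k}$, so that
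$\|a\|_2\le1$. Apply Lemma~\ref{lem:cnw} to $[\,B\ \ a\,]$, with $\kappa=k$ and
accuracy $\ve/52$, and let $W$ consist of the $O(k/\ve^2)$ non-zero rows of $S$.
Then eqns.~\eqref{eq:c1} and~\eqref{eq:c2} hold with $\eta=\ve/13$.

Neither construction uses an offset. For the problem of eqn.~\eqref{eq:amm},
multiplying $B$ by its right singular vectors brings it to the form $UD$. Both
constructions then apply, with any $\Gamma$ that satisfies eqn.~\eqref{eq:setup}.
\end{proof}

\section{Conclusion}

We have determined how sparse a sketching matrix of a given size can be while
preserving all rank-$k$ projection costs. Up to their logarithmic factor, the
sampling bounds of~\cite{CYD} are optimal among all sketching matrices with
$O(1+k/\ln(1/\ve))$ non-zero entries per row. Sketches of the optimal size
$O(k/\ve)$ need $\Theta(k^2/\ve^2)$ non-zero entries in the worst case.

Two questions remain open. Our construction uses the SVD and the very large
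matrix of Lemma~\ref{lem:circuit}, and it would be useful to attain the same
trade-off by a fast algorithm. Also, our upper bound controls only the total
number of non-zero entries. We do not know the exact trade-off when every row
of $W$ must meet the same sparsity bound.

\begin{thebibliography}{99}
\small

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan
sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem{BDM} C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail. Near-optimal
column-based matrix reconstruction. \emph{SIAM J. Comput.}, 43(2), 2014.

\bibitem{CYD} A.~Chowdhury, J.~Yang, and P.~Drineas. Structural conditions for
projection-cost preservation via randomized matrix multiplication.
\emph{Linear Algebra Appl.}, 573, 2019. arXiv:1705.10102.

\bibitem{CEMMP} M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu.
Dimensionality reduction for $k$-means clustering and low rank approximation.
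In \emph{STOC}, 2015. arXiv:1410.6801.

\bibitem{CMM} M.~B. Cohen, C.~Musco, and C.~Musco. Input sparsity time low-rank
approximation via ridge leverage score sampling. In \emph{SODA}, 2017.

\bibitem{CNW} M.~B. Cohen, J.~Nelson, and D.~P. Woodruff. Optimal approximate
matrix product in terms of stable rank. In \emph{ICALP}, 2016. Full version:
arXiv:1507.02268.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random
matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces},
vol.~I, 2001.

\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix
approximation and projective clustering via volume sampling.
\emph{Theory Comput.}, 2, 2006.

\bibitem{DV} A.~Deshpande and S.~Vempala. Adaptive sampling and fast low-rank
matrix approximation. In \emph{RANDOM}, 2006.

\bibitem{FSS} D.~Feldman, M.~Schmidt, and C.~Sohler. Turning big data into tiny
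data: constant-size coresets for $k$-means, PCA and projective clustering. In
\emph{SODA}, 2013.

\bibitem{LZ} E.~Liberty and S.~W. Zucker. The Mailman algorithm: a note on
matrix--vector multiplication. \emph{Inform. Process. Lett.}, 109(3), 2009.

\bibitem{MB} M.~Magdon-Ismail and C.~Boutsidis. Optimal sparse linear
auto-encoders and sparse PCA. arXiv:1502.06626, 2015.

\bibitem{MM} C.~Musco and C.~Musco. Projection-cost-preserving sketches: proof
strategies and constructions. arXiv:2004.08434, 2020.

\bibitem{NN13} J.~Nelson and H.~L. Nguyen. Sparsity lower bounds for
dimensionality reducing maps. In \emph{STOC}, 2013. arXiv:1211.0995.

\bibitem{NN14} J.~Nelson and H.~L. Nguyen. Lower bounds for oblivious subspace
embeddings. In \emph{ICALP}, 2014. arXiv:1308.3280.

\bibitem{WWXZ} L.~Wang, D.~P. Woodruff, S.~Xie, and S.~Zhou. Space-optimal
streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.

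\end{thebibliography}

\end{document}
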